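# Learning Discrete Latent Variable Models with Any Structural Model: The Exact Number of Indicators per Latent

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal relationships among latent variables can be learned only if the observed distribution determines them. Asbeh and Lerner (2016) studied discrete pure measurement models in which different states of a latent give each of its indicators different most probable values. They restricted the graph over the latents and required two indicators per latent. We allow every directed acyclic graph and find exactly how many indicators are needed. Suppose that each latent has at most $k$ states, that each most probable value has probability above $\alpha$, that no latent duplicates another, and that the latent distribution is faithful. Then the pattern of the graph is identifiable at all parameter values if and only if the guaranteed number of indicators per latent is at least
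$$2\min\{k,\;2\lceil 1/\alpha\rceil-2\}-2 .$$
Sufficiency follows from a more general theorem, which identifies the latents, their indicators, their cardinalities, and all their conditional independences. That theorem assumes neither full rank, positivity, nor genericity, and it covers models whose parameters are not identifiable. We also give a learning algorithm based on ranks of contingency tables.

**Keywords:** causal discovery, identifiability, latent variable model, pure measurement model, tensor decomposition

## 1. Introduction

Many quantities of scientific interest are recorded only through noisy indicators, such as test items or symptoms. A latent variable model (LVM) specifies which indicators measure which latent and how the latents affect one another. Whoever designs the measurements needs to know how many indicators will make both parts recoverable.

Silva et al. (2006) treated linear LVMs, and Zhang (2004) treated discrete latent trees. Asbeh and Lerner (2016) proposed learning by pairwise cluster comparison (LPCC), which also admits latent colliders. Their main result is that LPCC recovers the graph, or its pattern, from two indicators per latent. It requires that a collider have no latent descendant and that no two colliders have the same exogenous ancestors. No rank condition is imposed. Instead, different states of a parent must give different most probable, or *major*, values to its child. The proofs start from correctly labeled data clusters, and we will see that the observed distribution need not determine this labeling.

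Later work allows arbitrary latent graphs under other assumptions. Kivva et al. (2021) use a mixture oracle. Chen et al. (2024) recover the pattern from three full-rank indicators per latent, and Chen et al. (2025) extend that approach to mixed data under a completeness condition. For a known number of binary latents with a positive joint distribution, Gu (2022) shows that two indicators identify the measurement model and characterizes when they identify the parameters. Gu (2025) recovers the measurement model of categorical latents from two full-rank pure indicators each. Lee and Gu (2025) dispense with pure indicators for binary latents, and Zhang et al. (2026) obtain identification at generic parameter values. Several of these papers allow impure indicators, which we do not.

For rank-deficient indicators, the closest results concern the parameters of a single latent (Kruskal, 1977; Allman et al., 2009). Tahmasebi et al. (2018) show that $2k-1$ strongly separable indicators suffice for $k$ states, and that fewer do not. Lovitz and Petrov (2023) generalize Kruskal's theorem by means of a splitting theorem, which is our main tool. These results take the group of conditionally independent indicators as known.

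In this study, the grouping is unknown and the indicators may be too few to determine the parameters. We prove that the pattern is nevertheless identifiable under a condition one unit weaker than that of Lovitz and Petrov, and that no further unit can be removed. This gives the formula in the abstract. With no bound on the cardinalities, the exact number of indicators is two for $\alpha\ge 1/2$, six for $1/3\le\alpha<1/2$, and ten for $1/4\le\alpha<1/3$. The paper is arranged as follows:

- **Section 2: Preliminaries to LVM identification** gives the assumptions and definitions;
- **Section 3: Preliminaries to comparing two LVMs** develops the linear algebra;
- **Section 4: Overview of the identification results** opens with an example and then presents the theorems and the algorithm;
- **Section 5: Discussion and future research** lists what is settled and what remains open;
- **Appendix A** contains the longer proofs;
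- **Appendix B** treats ranks estimated from a sample; and
- **Appendix C** explains the role of each assumption.

## 2. Preliminaries to LVM identification

We ask what two LVMs must share if they have the same observed distribution. Our terminology follows Silva et al. (2006).

**Assumption 1** *The model is a Bayesian network over finite-valued latents $L_1,\dots,L_m$ and finite-valued observed variables $\mathbf O=(X_1,\dots,X_n)$. Each observed variable has no child and exactly one parent, which is latent. Each latent has an observed child and at least two states, and each state has positive probability.*

Joint configurations of the latents may have probability zero.

**Definition 1** *The observed children of a latent are its indicators, and together they form its block. The subgraph over the latents is the structural model. Two LVMs have the same pattern if they have the same blocks and, when latents are matched by their blocks, their structural models have the same d-separations.*

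We identify sets of observed variables with sets of indices. For an indicator $X_j$ of $L$, let $a_j(l)$ be the probability vector $P(X_j=\cdot\mid L=l)$, which we call a *column* of $X_j$. For a set $A$ of indicators of $L$ and a nonempty set $S$ of its states, put
$$a_A(l)=\bigotimes_{j\in A}a_j(l),\qquad \delta_j(S)=\dim\operatorname{span}\{a_j(l):l\in S\}-1,\qquad \delta_A(S)=\sum_{j\in A}\delta_j(S).$$
For empty $A$, we set $a_A(l)=1$ and $\delta_A(S)=0$. When two models $\mathcal M$ and $\mathcal M'$ are compared, primes refer to the second.

**Assumption 2** *The columns of each indicator are pairwise distinct.*

**Assumption 3** *No two latents are twins, that is, almost surely one-to-one functions of each other.*

**Assumption 4** *For every latent, with block $B$, and every nonempty set $S$ of its states,*
$$\delta_B(S)\ge 2|S|-2. \tag{1}$$

Two indicators of full column rank satisfy (1). By comparison, Lovitz and Petrov (2023, Theorem 2) obtain uniqueness of the parameters of a known block from $\delta_B(S)\ge 2|S|-1$ for all $|S|\ge2$.

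**Assumption 5** *The latent distribution is faithful: its conditional independences are exactly the d-separations of the structural model.*

No assumption restricts the shape of the structural model. Replacing it by a Markov equivalent graph preserves all five assumptions, so the pattern is the most that can be identified. For instance, $L_1\leftarrow L_2\to L_3$ cannot be told from $L_1\to L_2\to L_3$.

**Definition 2** *Let $0\le\alpha<1$. An indicator is $\alpha$-major if each column has a unique largest entry, that entry exceeds $\alpha$, and different columns have it in different positions.*

Asbeh and Lerner (2016) call the largest entry the *major local effect*. For observed variables, their Assumptions 6 and 7 say exactly that every indicator is $0$-major. This implies our Assumption 2.

## 3. Preliminaries to comparing two LVMs

Two LVMs with the same observed distribution express one table as two sums of product tensors. Section 3.1 recalls what limits such identities. Section 3.2 relates (1) to major effects, and Section 3.3 treats overlapping blocks of different models.

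### 3.1 Splitting families of product tensors

**Definition 3** *A finite family of nonzero vectors, with repetitions allowed, splits if it can be partitioned into two nonempty subfamilies whose spans meet only in zero. Otherwise it is connected.*

**Splitting theorem** (Lovitz and Petrov, 2023, Theorem 4) *Let $E$ be a nonempty connected family of nonzero product tensors $x_{e,1}\otimes\cdots\otimes x_{e,r}$, and let $d_i$ be the dimension of the span of their $i$th factors. Then*
$$\dim\operatorname{span}E\ \ge\ 1+\sum_{i=1}^r(d_i-1). \tag{2}$$

They state it for at least two tensors and two factors. The other cases are trivial.

**Definition 4** *A set $A$ of indicators of $L$ resolves $L$ if the vectors $a_A(l)$ are linearly independent.*

The next consequence is also in the spirit of their paper.

**Lemma 1** *If $\delta_A(S)\ge|S|-1$ for all nonempty $S$, then $A$ resolves $L$.*

**Proof** Otherwise, let $S$ index a minimal dependent subfamily. It is connected and spans a space of dimension $|S|-1$. Then (2) gives $|S|-1\ge1+\delta_A(S)\ge|S|$, a contradiction. ■

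Since $\delta_j(S)\le|S|-1$, a block satisfying (1) resolves its latent even after any one indicator is removed.

### 3.2 Major effects limit the dependence among columns

**Definition 5** *Let $\tau$ be a positive integer. An indicator $X_j$ is $\tau$-spread if $\tau\,\delta_j(S)\ge|S|-1$ for all nonempty $S$.*

Being $1$-spread means having full column rank. If the indicators of a latent are $\tau$-spread, then any $\tau$ of them resolve it, and any $2\tau$ of them satisfy (1).

**Lemma 2**

1. *An indicator with at most $k$ columns, all distinct, is $(k-1)$-spread.*
2. *For $\alpha>0$, an $\alpha$-major indicator is $(2h-1)$-spread, where $h=\lceil1/\alpha\rceil-1$.*

The second part does not involve the number of states. Its proof uses the paving argument for nonnegative matrices (see Berman et al., 1988).

### 3.3 Overlapping blocks measure the same latent

The following lemma is the main new step. It compares two latents without assuming that they have the same indicators.

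**Lemma 3** *Let $\mathcal M$ and $\mathcal M'$ satisfy Assumptions 1 and 2 and have the same observed distribution. Let their latents $L$ and $L'$ have blocks $B$ and $B'$. Put $Q=B\cap B'$, $R=B\setminus Q$, and $R'=B'\setminus Q$. Suppose that $Q\ne\emptyset$ and that*
$$\max\{\delta_Q(S),\delta'_Q(S')\}+\delta_R(S)+\delta'_{R'}(S')>|S|+|S'|-2 \tag{3}$$
*for all nonempty sets $S,S'$ of states of $L,L'$ with $|S|+|S'|\ge3$. Then, after the states of $L'$ are relabeled, $(L,\mathbf O)$ and $(L',\mathbf O)$ have the same distribution.*

## 4. Overview of the identification results

We begin with an example showing that distinct major values and two indicators are not enough. Let
$$b(t)=(0.3-0.2t,\ 0.4,\ 0.3+0.2t).$$
The vectors $b(-1)$, $b(0)$, and $b(1)$ have three different major values. Give a ternary latent the probabilities $(4/9,4/9,1/9)$. Let its indicators $X_1$ and $X_2$ have columns $b(\theta)$ and $b(\phi)$, where $\theta=(-1,0,1)$ and $\phi=(0,1,-1)$ across the three states. Then $E[\theta\phi]=-1/9=E[\theta]E[\phi]$. Because $b$ is affine, $X_1$ and $X_2$ are independent.

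Add an independent copy of this latent, with indicators $X_3$ and $X_4$. All four observed variables are independent, and $X_2$ and $X_4$ have the same distribution. The blocks $\{X_1,X_4\}$ and $\{X_3,X_2\}$ therefore produce the same data. Both models satisfy all eight assumptions of Asbeh and Lerner (2016), so under those assumptions alone no algorithm can always recover the blocks. We will see that ternary latents need three indicators for the blocks and four for the pattern.

### 4.1 Identification of the latents and their indicators

If the blocks of two models differ, Lemma 3 makes one indicator measure two latents of the same model. Those latents must then be twins. This leads to:

**Theorem 1** *Let two LVMs satisfy Assumptions 1–3 and have the same observed distribution. They have the same blocks if either*

1. *both satisfy Assumption 4; or*
2. *for some $\tau$, all indicators in both are $\tau$-spread and every block has more than $4\tau/3$ members.*

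### 4.2 Identification of the cardinalities and the structural model

Assumption 4 does not determine the joint distribution of the latents. It does determine that of coarser variables with the same conditional independences.

**Definition 6** *Let $Y_i$ collect the observed variables outside the block $B_i$ of $L_i$. The reduced latent $\bar L_i$ is the function of $L_i$ whose value at state $l$ is the vector $P(Y_i=\cdot\mid L_i=l)$.*

Thus $\bar L_i$ merges the states that predict the other blocks in the same way.

**Lemma 4** *Suppose that every block resolves its latent. If $\mathbf z$ lists the reduced values of a latent configuration $\mathbf l$, then*
$$P(\mathbf l)=P(\mathbf z)\prod_i P(L_i=l_i\mid\bar L_i=z_i). \tag{4}$$
*Consequently, for disjoint index sets $I,J,T$, we have $L_I\perp L_J\mid L_T$ if and only if $\bar L_I\perp\bar L_J\mid\bar L_T$.*

**Proof** The tensors $\bigotimes_{t\ne i}a_{B_t}(l_t)$ are linearly independent. Two states of $L_i$ with the same reduced value therefore give the same conditional distribution to the other latents. Exchanging such states leaves $P(\mathbf l)/\prod_iP(l_i)$ unchanged, so this ratio is a function $g(\mathbf z)$. Summing over the configurations with reduced values $\mathbf z$ gives $P(\mathbf z)=g(\mathbf z)\prod_iP(z_i)$, and (4) follows.

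Every marginal of (4) has the same form. Hence the positive factors $P(l_i\mid z_i)$ cancel from the identity
$$P(l_I,l_J,l_T)P(l_T)=P(l_I,l_T)P(l_J,l_T),$$
leaving the same identity for the reduced latents. ■

**Theorem 2** *Let two LVMs satisfy Assumptions 1–4 and have the same observed distribution. Then they have the same blocks, the same latent cardinalities, the same joint distribution of the reduced latents, and the same conditional independences among the latents. If both also satisfy Assumption 5, they have the same pattern.*

In particular, two indicators suffice for every structural model when their tables have full column rank. This includes almost all $0$-major tables of any given size.

### 4.3 The exact number of indicators

We now ask for a guarantee at all parameter values.

**Definition 7** *For $k\in\{2,3,\dots,\infty\}$, $0\le\alpha<1$, and a positive integer $c$, let $\mathcal C(k,\alpha,c)$ be the class of LVMs satisfying Assumptions 1, 3, and 5 in which every latent has at most $k$ states and at least $c$ indicators, all $\alpha$-major. With $1/0=\infty$, put*
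$$\kappa=\min\{k,\ 2\lceil1/\alpha\rceil-2\}.$$

**Theorem 3** *The observed distribution determines the pattern within $\mathcal C(k,\alpha,c)$ if and only if*
$$c\ge2\kappa-2 .$$
*In that case it also determines the latent cardinalities. Otherwise, identification fails already for three latents with known blocks, known cardinalities, and a strictly positive distribution.*

For finite $\kappa\ge3$, each model in our counterexample violates only one of the inequalities (1), and only by one. The proof also shows that the parameters need not be identifiable at $c=2\kappa-2$. An argument that first recovers the parameters therefore cannot reach this threshold.

### 4.4 Learning by pairwise rank comparison

Throughout this subsection, we assume that:

- Assumption 1 holds;
- all indicators are $\tau$-spread for a known $\tau$, such as $\kappa-1$;
- every block has at least $2\tau$ members; and
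- no latent is almost surely a function of the other latents.

The last condition strengthens Assumption 3 and holds whenever the latent distribution is positive.

For disjoint sets $A$ and $C$ of observed variables, let $\rho(A,C)$ be the rank of their joint probability table, with rows indexed by $X_A$ and columns by $X_C$. Gu (2025) uses such ranks to find the measurement model when the pure indicators have full rank. Comparing two ranks removes that requirement.

**Proposition 1** *A set $Z$ of $2\tau$ observed variables lies in one block if and only if*
$$\rho(A\cup\{j\},C)=\rho(A,C)$$
*for every $A\subset Z$ of size $\tau$, every $j\in Z\setminus A$, and every $C$ disjoint from $A\cup\{j\}$ with $|C|\le\tau(\tau+1)$.*

Choose disjoint subsets $A_i$ and $\tilde A_i$ of size $\tau$ in each block $B_i$. Write $A_T$ and $\tilde A_T$ for their unions over $i\in T$. The next test is a matrix counterpart of the tensor rank test of Chen et al. (2024). The idea of using two measurements of each conditioning latent appears in Silva et al. (2006).

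**Proposition 2** *The cardinality of $L_i$ is $\rho(A_i,\tilde A_i)$. For distinct $i,j\notin T$,*
$$L_i\perp L_j\mid L_T\iff\rho(A_i\cup A_T,\ A_j\cup\tilde A_T)=\rho(A_T,\tilde A_T).$$

**Proof** The first table in the display equals $EHF^\top$. The columns of $E$ are the distributions of $X_{A_i\cup A_T}$ given $(l_i,l_T)$, and those of $F$ are the distributions of $X_{A_j\cup\tilde A_T}$ given $(l_j,l_T)$. Both matrices are Kronecker products of matrices of full column rank, by Lemma 1. The matrix $H$ is block diagonal, with one block $P(L_i,L_j,L_T=l_T)$ for each $l_T$. The first rank is thus the sum of the ranks of these blocks.

In the same way, $\rho(A_T,\tilde A_T)$ counts the configurations $l_T$ of positive probability, which also gives the cardinalities. The two ranks agree exactly when every nonzero block has rank one. ■

The algorithm places two observed variables in one block if some set accepted by Proposition 1 contains both. It then runs the PC algorithm (Spirtes et al., 2000) on the latents, answering each query by Proposition 2.

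**Theorem 4** *Add Assumption 5 to the conditions of this subsection. Suppose that the structural model has maximum degree $\Delta$ and that each observed variable has at most $d$ values. Put $D=\max\{(\tau+1)^2,\,2\tau(\Delta+1)\}$.*

1. *Given the marginals on at most $D$ observed variables, the algorithm returns the pattern and the cardinalities in $(nd)^{O(D)}$ arithmetic operations.*
2. *Let $\gamma>0$ be a known lower bound on the nonzero singular values of the tables used in that run. With ranks estimated as in Appendix B, the same output is obtained with probability at least $1-\varepsilon$ from $N$ independent samples, provided that*
$$N>4\gamma^{-2}\Big(1+\sqrt{D\ln(n+1)+\ln(1/\varepsilon)}\Big)^2 .$$

## 5. Discussion and future research

We have shown the following for discrete pure measurement models:

1. The restrictions of LPCC on latent colliders, and its conditions on the major values of latents, can be replaced by faithfulness;
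2. Inequality (1) identifies the blocks, the cardinalities, and the pattern, even when no indicator has full rank;
3. Under conditions on major values, exactly $2\kappa-2$ indicators per latent are needed; and
4. For fixed $\tau$ and $\Delta$, the pattern can be computed in polynomial time under the conditions of Section 4.4.

Three questions remain open:

1. How many indicators are needed for the blocks alone? Theorem 1 shows that $\lfloor4(\kappa-1)/3\rfloor+1$ suffice. The example of Section 4 shows that this is exact for ternary latents with $0$-major indicators, but we do not claim it is exact in general;
2. Does a condition like (1) suffice when some indicators are impure? and
3. What is the optimal sample size? Theorem 4 depends on $\gamma$, which our assumptions do not bound, and we have not evaluated the algorithm experimentally.

## Appendix A. Proofs of lemmas, theorems, and propositions

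**Lemma 2** *Distinct columns make an indicator $(k-1)$-spread, and major effects above $\alpha$ make it $(2h-1)$-spread.*

**Proof** Distinct probability vectors are not proportional. Hence $\delta_j(S)\ge1$ whenever $|S|\ge2$, which proves the first part.

For the second part, put $\beta=1/(h+1)\le\alpha$. Let $\mu(l)$ be the major value at state $l$, and let $M_{il}=P(X_j=\mu(i)\mid L=l)$. Then $M_{ll}>\beta$. Since $\mu$ is injective, the off-diagonal entries of each column of $M$ sum to less than $1-\beta=h\beta$.

We can therefore choose a matrix $K$ with zero diagonal, with $K_{il}>M_{il}$ for $i\ne l$, and with all column sums equal to $h\beta$. The stochastic matrix $K/(h\beta)$ is irreducible, so $K\pi=h\beta\pi$ for some positive vector $\pi$. The symmetric weights $F_{il}=K_{il}\pi_l+K_{li}\pi_i$ then satisfy $\sum_lF_{il}=2h\beta\pi_i$.

Color the states with $h$ colors so as to minimize the total weight of pairs of equal color. Recoloring one state cannot lower this total. Thus $\sum_{l\in\Gamma}F_{il}\le2\beta\pi_i$ for every color class $\Gamma$ and every $i\in\Gamma$. For a nonzero vector $x$ indexed by $\Gamma$, the bound $|x_ix_l|\le(x_i^2+x_l^2)/2$ gives
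$$\sum_{i,l\in\Gamma}x_iM_{il}\pi_lx_l\ \ge\ \sum_{i\in\Gamma}x_i^2\Big(M_{ii}\pi_i-\tfrac12\sum_{l\in\Gamma}F_{il}\Big)>0 .$$
The principal submatrix of $M$ on $\Gamma$ is therefore nonsingular, and the columns $a_j(l)$, $l\in\Gamma$, are linearly independent.

Any $S$ has at least $|S|/h$ states of one color, so $|S|\le h(\delta_j(S)+1)$. For $|S|\ge2$, we conclude that
$$|S|-1\le h\,\delta_j(S)+h-1\le(2h-1)\,\delta_j(S).$$
■

**Lemma 3** *Under (3), the pairs $(L,\mathbf O)$ and $(L',\mathbf O)$ have the same distribution up to relabeling.*

**Proof** Taking $|S'|=1$ in (3) and applying Lemma 1 shows that $B$ resolves $L$. Likewise, $B'$ resolves $L'$.

Consider any identity of the form
$$\sum_l a_Q(l)\otimes a_R(l)\otimes w_l=\sum_{l'}a'_Q(l')\otimes w'_{l'}\otimes a'_{R'}(l'). \tag{5}$$
Here $w_l$ and $w'_{l'}$ are arbitrary real vectors, indexed by the values of $X_{R'}$ and $X_R$, respectively. Call (5) *matched* if, for each vector $z$, the sum of the left terms with $a_Q(l)=z$ equals the sum of the right terms with $a'_Q(l')=z$. A sum of matched identities is matched.

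We show that every identity (5) is matched, by induction on its number of nonzero terms. Let $S=\{l:w_l\ne0\}$ and $S'=\{l':w'_{l'}\ne0\}$. If one of these sets is empty, so is the other, because each block resolves its latent. There is then nothing to prove. Otherwise, one of four cases applies.

*Case 1: The family $(a_R(l))_{l\in S}$ splits, with parts $S_1$ and $S_2$.* Choose a linear map $\Pi_1$ that fixes the first part and annihilates the second, and put $\Pi_2=\mathrm{Id}-\Pi_1$. Apply $\Pi_i$ to the middle factor of (5). The result again has the form (5), with $w_l$ replaced by zero outside $S_i$ and $w'_{l'}$ replaced by $\Pi_iw'_{l'}$. Both resulting identities have fewer nonzero terms, so both are matched. Their sum is the original identity.

*Case 2: The family $(a'_{R'}(l'))_{l'\in S'}$ splits.* The same argument applies to the last factor.

*Case 3: The family of all nonzero terms of (5) splits.* The spans of the two parts meet only in zero. Each part therefore satisfies an identity (5) on its own, and the induction hypothesis applies to both.

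*Case 4: All three families are connected.* Regard each term as a product tensor with one factor for each $j\in Q$, one for $R$, and one for $R'$. Let $d_j$, $d_R$, and $d_{R'}$ be the dimensions spanned by these factors. The terms are linearly dependent, so (2) gives
$$|S|+|S'|-2\ \ge\ \sum_{j\in Q}(d_j-1)+(d_R-1)+(d_{R'}-1).$$
The sum over $Q$ is at least $\max\{\delta_Q(S),\delta'_Q(S')\}$. Applying (2) to the connected family $(a_R(l))_{l\in S}$ gives $d_R-1\ge\delta_R(S)$, and similarly $d_{R'}-1\ge\delta'_{R'}(S')$. By (3), this is possible only if $|S|=|S'|=1$. The two terms are then equal, so their $Q$-factors are proportional probability vectors and coincide. This completes the induction.

Now let $Y$ collect the observed variables outside $B\cup B'$, and fix a value $y$. Computing $P(X_Q,X_R,X_{R'},Y=y)$ in the two models gives (5) with
$$w_l=P(L=l,\,X_{R'}=\cdot,\,Y=y),\qquad w'_{l'}=P'(L'=l',\,X_R=\cdot,\,Y=y).$$
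All these identities are matched, so $(a_Q(L),\mathbf O)$ and $(a'_Q(L'),\mathbf O)$ have the same distribution. The maps $a_Q$ and $a'_Q$ are injective by Assumption 2, and all states have positive probability. This gives the relabeling. ■

**Theorem 1** *Under either hypothesis, the two models have the same blocks.*

**Proof** Suppose that the blocks differ. Then some block of one model meets at least two blocks of the other. Name the models so that it is a block $B'$ of $\mathcal M'$, and choose a block $B$ of $\mathcal M$ with $0<|B\cap B'|\le|B'|/2$. In the notation of Lemma 3, $|R'|\ge|B'|/2>0$. We verify (3), writing $s=|S|-1$ and $s'=|S'|-1$, which are not both zero.

Under the first hypothesis, the left side of (3) is at least $\max\{\delta_B(S),\delta'_{B'}(S')\}\ge2\max\{s,s'\}$. This exceeds $s+s'$ unless $s=s'$. If $s=s'\ge1$, the left side is at least $\delta_B(S)+\delta'_{R'}(S')\ge2s+1$, by Assumption 2.

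Under the second hypothesis, $|B|,|B'|>\tau$ and $|B\cup B'|=|B|+|R'|>2\tau$. If $s\ge s'$, then $\tau$ times the left side of (3) is at least
$$|B|s+|R'|s'=|B|(s-s')+|B\cup B'|s'>\tau(s+s').$$
The case $s'\ge s$ is symmetric.

By Lemma 3, we may assume that $(L,\mathbf O)$ and $(L',\mathbf O)$ have the same distribution. Take $j\in R'$. In $\mathcal M$, it is an indicator of a latent $L^*\ne L$, with block $B^*$. Under either hypothesis, $A=B^*\setminus\{j\}$ resolves $L^*$, by Lemma 1. In $\mathcal M$, the table of $(X_j,X_A)$ given $L=l$ is
$$\sum_uP(L^*=u\mid L=l)\,a_j(u)\,a_A(u)^\top .$$
Since the $a_A(u)$ are independent, its column space is spanned by the $a_j(u)$ with $P(L^*=u\mid L=l)>0$.

In $\mathcal M'$, the variable $X_j$ is an indicator of $L'$, so the column space of the same table is spanned by $a'_j(l)$. Hence $a_j(u)=a'_j(l)$ whenever $P(L^*=u,L=l)>0$. By Assumption 2 in both models, $u$ and $l$ determine each other. Thus $L$ and $L^*$ are twins, contrary to Assumption 3. ■

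**Theorem 2** *Assumptions 1–4 identify the blocks, the cardinalities, the reduced latents, and the latent conditional independences.*

**Proof** The blocks agree by Theorem 1. Fix a block $B$, with latents $L$ and $L'$, and let $Y$ collect the other observed variables. Then
$$\sum_la_B(l)\otimes P(L=l,Y=\cdot)=\sum_{l'}a'_B(l')\otimes P'(L'=l',Y=\cdot).$$
As in the uniqueness proof of Lovitz and Petrov (2023), split the family of all terms repeatedly until every part is connected. Within each part, the left terms and the right terms have equal sums. All terms are nonnegative and nonzero, so each part involves nonempty state sets $S$ and $S'$.

Let $d_Y$ be the dimension spanned by the last factors in one part. Its terms are dependent, so (2) and (1) give
$$|S|+|S'|-2\ \ge\ \max\{\delta_B(S),\delta'_B(S')\}+d_Y-1\ \ge\ 2\max\{|S|,|S'|\}-2+(d_Y-1).$$
Therefore $|S|=|S'|$ and $d_Y=1$. Summing the first equality over the parts shows that the cardinalities agree. The second says that all states in a part, from either model, have the same reduced value. Adding the parts with a given reduced value and summing out $Y$ shows that $(\bar L,X_B)$ and $(\bar L',X_B)$ have the same distribution.

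It remains to combine the blocks. By Lemma 1 and (4),
$$P(\mathbf O)=\sum_{\mathbf z}P(\mathbf z)\bigotimes_iP(X_{B_i}=\cdot\mid\bar L_i=z_i). \tag{6}$$
We have shown that the vectors $P(X_{B_i}=\cdot\mid\bar L_i=z_i)$ are the same in both models. For fixed $i$, they are averages over disjoint sets of the independent vectors $a_{B_i}(l)$, so they are independent. Their tensor products are then independent too, and (6) determines $P(\mathbf z)$.

By Lemma 4, the two models have the same latent conditional independences. Under Assumption 5, these are their d-separations. ■

**Theorem 3** *The pattern is identifiable within $\mathcal C(k,\alpha,c)$ exactly when $c\ge2\kappa-2$.*

**Proof** ("if") All indicators are $(\kappa-1)$-spread by Lemma 2. Hence Assumption 4 holds, and Theorem 2 applies.

("only if") The classes grow as $c$ decreases, so it suffices to treat finite $\kappa$ and $c=2\kappa-3$. The case $\kappa=\infty$ follows by taking $k$ finite and large.

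*Step 1: Collinear columns with distinct major values.* Let $h=\lceil\kappa/2\rceil$, so that $h\alpha<1$. For small $\eta>0$ and $1\le i\le h$, put $r_i=2\eta i$ and $p_i=\beta_\eta-\eta^2i^2$, with $\beta_\eta$ chosen so that $\sum_i(p_i+r_i)=1$. For $0<t<1$, define the positive probability vector
$$b(t)=(1-t)(p_1,\dots,p_h,r_1,\dots,r_h)+t\,(r_1,\dots,r_h,p_1,\dots,p_h).$$
Fix $1\le j\le h$ and let $t/(1-t)=\eta j$. For $i\le h$, the $i$th entry of $b(t)$ is
$$(1-t)\big(\beta_\eta+\eta^2j^2-\eta^2(i-j)^2\big).$$
As $\eta\to0$, these entries tend to $1/h>\alpha$ and the other entries tend to zero. For small $\eta$, the unique largest entry is thus in position $j$ and exceeds $\alpha$. At $1-t$, the same holds for position $h+j$.

By continuity, there are disjoint open intervals $I_0<\dots<I_{\kappa-1}$ on which $b$ has a unique largest entry above $\alpha$, in a different position for each interval.

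*Step 2: Two mixtures that agree.* Choose $t_0\in I_0$, and choose $t_{2i-1}<t_{2i}$ in $I_i$ for $1\le i\le\kappa-1$. Let $\lambda_i$ be proportional to $\prod_{j\ne i}|t_i-t_j|^{-1}$. A divided difference on $2\kappa-1$ points annihilates polynomials of degree at most $2\kappa-3=c$. With $\nu_i=b(t_i)^{\otimes c}$ and a suitable scaling of the $\lambda_i$, we obtain
$$\sum_{i\text{ odd}}\lambda_i\nu_i=\sum_{i\text{ even}}\lambda_i\nu_i,\qquad\sum_{i\text{ odd}}\lambda_i=\sum_{i\text{ even}}\lambda_i=1. \tag{7}$$
Moment matching of this kind is classical for binomial mixtures (Teicher, 1963). Derksen (2013) gives a related construction for Kruskal's bound.

*Step 3: Two structural models.* Each model has three latents. Two of them, $U_1$ and $U_2$, are binary. In both models, each of these has $c$ binary indicators that copy it with a fixed probability in $(\max\{\alpha,1/2\},1)$. The third latent has $c$ indicators, each with column $b(t_i)$ at state $i$. With $u=(2/3,1/3)$ and $v=(1/3,2/3)$, set
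$$\begin{aligned}
P(L=0,U_1,U_2)&=\tfrac12\,u\otimes u, & P(L=i,U_1,U_2)&=\tfrac12\lambda_i\,v\otimes v\quad(i\text{ odd}),\\
P'(L'=0,U_1,U_2)&=\tfrac12(u\otimes u+\lambda_0\,v\otimes v), & P'(L'=i,U_1,U_2)&=\tfrac12\lambda_i\,v\otimes v\quad(i\ge2\text{ even}).
\end{aligned}$$
Both distributions are strictly positive, so there are no twins. Each of $L$ and $L'$ has $\kappa$ states, one for each interval, so all indicators are $\alpha$-major. By (7), the observed distributions agree.

For faithfulness with three latents, it suffices to check each pair with and without conditioning on the third.

- In both models, $U_1$ and $U_2$ have joint table $\tfrac12(u\otimes u+v\otimes v)$. It has rank two, so they are dependent.
- Given a nonzero state of the third latent, $U_1$ has distribution $v$. Given state $0$, its distribution is a mixture of $u$ and $v$ with positive weight on $u$. Both statements remain true after conditioning on $U_2$. Thus $U_1$ depends on the third latent with or without conditioning, and symmetrically so does $U_2$.
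- We have $U_1\perp U_2\mid L$. In contrast, the table of $(U_1,U_2)$ given $L'=0$ has rank two.

The first distribution is therefore faithful to $U_1\leftarrow L\to U_2$, and the second is faithful to a complete graph. The patterns differ. ■

To see that the parameters need not be identifiable at $c=2\kappa-2$, take two points in each of the $\kappa$ intervals. Then (7) holds for this $c$, and its sides are two different $\kappa$-state models of one block.

**Proposition 1** *The rank comparisons accept $Z$ exactly when it lies in one block.*

**Proof** Suppose that $Z$ lies in the block of $L$. Then both $A$ and $A\cup\{j\}$ resolve $L$, so both ranks equal the rank of the table $P(L,X_C)$.

Conversely, suppose that $Z$ meets several blocks and passes all comparisons. Choose a block $B$, with latent $L$, such that $1\le|Z\cap B|\le\tau$. Take $j\in Z\cap B$ and $A\subseteq Z\setminus B$ of size $\tau$. The set $A\cup\{j\}$ meets at most $\tau+1$ blocks, each in at most $\tau$ members. Form $C$ from $\tau$ further members of each of these blocks.

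Let $\Omega$ be the set of configurations of the corresponding latents that have positive probability. By Lemma 1, the vectors $P(X_C=\cdot\mid\omega)$, $\omega\in\Omega$, are independent. Hence $\rho(A,C)$ is the dimension of the space $\mathcal F_A$ spanned by the functions $\omega\mapsto P(X_A=x\mid\omega)$ on $\Omega$. The same holds for $A\cup\{j\}$.

Since $\mathcal F_A\subseteq\mathcal F_{A\cup\{j\}}$ and the ranks agree, these spaces coincide. Thus $\mathcal F_A$ is closed under multiplication by each coordinate of $a_j(L)$. It contains the constants, so it contains all polynomials in these coordinates. The columns of $X_j$ are distinct, so by interpolation $\mathcal F_A$ contains every function of $L$.

However, members of $\mathcal F_A$ depend only on the parents of $A$, which do not include $L$. So $L$ is almost surely a function of other latents, a contradiction. ■

## Appendix B. Setting a threshold for estimated ranks (Section 4.4)

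We estimate the rank of a table by counting the singular values of its empirical version that exceed $\gamma/2$.

**Proof of Theorem 4** Propositions 1 and 2 give the blocks, the cardinalities, and correct answers to all independence queries. With correct answers and a faithful distribution, PC returns the pattern and conditions on at most $\Delta$ variables (Spirtes et al., 2000; Kalisch and Bühlmann, 2007). The algorithm thus computes $n^{O(D)}$ ranks, each of a table on at most $D$ variables. This proves the first part.

For the second part, fix a set of observed variables. The Euclidean error of its empirical distribution has expectation at most $N^{-1/2}$, and changing one sample changes this error by at most $\sqrt2/N$. By the bounded differences inequality (McDiarmid, 1989), the error exceeds $(1+\sqrt x)/\sqrt N$ with probability at most $e^{-x}$.

There are at most $(n+1)^D$ sets of size at most $D$. Take $x=D\ln(n+1)+\ln(1/\varepsilon)$. With probability at least $1-\varepsilon$, all their errors are below $\gamma/2$. By Weyl's inequality, every singular value then moves by less than $\gamma/2$. All ranks used in the exact run are estimated correctly, so the two runs coincide. ■

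## Appendix C. The assumptions and the consequences of dropping them

| Assumption | Can it be dropped? | If dropped |
|---|---|---|
| 1 (pure discrete model) | Not studied | The proofs use the independence of an indicator from all other variables given its one parent. |
| 2 (distinct columns) | No | Two independent binary latents with three indicators each can be merged into one four-state latent that satisfies the other assumptions. |
| 3 (no twins) | No | Twins can be merged without changing the observed distribution. |
| 4 (inequality (1)) | No | A deficit of one in a single inequality can hide an edge between latents (Theorem 3). |
| 5 (faithfulness) | Needed only for the pattern | Let a binary latent equal the parity of two independent fair bits with probability 0.9. The distribution is symmetric in the three latents, so any of them can be the collider. |
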